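# Searching Infinitely Many Arms with Unknown Rarity and Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the most biased coin problem, a fraction $\alpha$ of the coins in an infinite bag have a mean larger by $\Delta$ than the rest, and one of them must be found. The optimal number of flips is known when the parameters are given. When they are not, upper and lower bounds have differed by logarithmic factors, both at fixed confidence (Jamieson, Haas and Recht, 2016) and at fixed budget (de Heide et al., 2021). We close both gaps up to absolute constants. (i) At confidence $1-\delta$, the optimal guarantee on the expected number of flips is $H\log H+\Delta^{-2}\log(1/\delta)$, where $H=1/(\alpha\Delta^2)$. (ii) In bandits with many optimal arms and budget $T$, the achievable error exponents are $w(\Delta)\alpha\Delta^2T$, where the weights $w$ sum to at most one over dyadic gaps. Hence an unknown $\alpha$ costs nothing, while an unknown $\Delta$ costs a factor $\log T$ in the worst case. We also determine, up to constants, which guarantees one algorithm can achieve simultaneously on arbitrary reservoirs, where there need be no gap.

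## I. Introduction

The most biased coin problem [1] is the basic model of the trade-off between examining many alternatives and examining each one closely. Each coin drawn from a bag is heavy, with mean $\theta+\Delta$, with probability $\alpha$. Otherwise it is light, with mean $\theta$. If the parameters are known, a heavy coin can be found with probability $1-\delta$ in $O(H+\Delta^{-2}\log(1/\delta))$ expected flips, where $H=1/(\alpha\Delta^2)$ [1]–[3].

A learner screening workers, channels or hyperparameters rarely knows how scarce the good ones are, or how much better they are. Two works address this, and each leaves a gap. Jamieson, Haas and Recht [3] gave a parameter-free algorithm using roughly $H\log H\cdot\log(\log(H)/\delta)$ flips, against a lower bound of order $H$. De Heide et al. [4] allowed the suboptimal arms to have different means and fixed a budget $T$. Their parameter-free algorithm has an error exponent of order $T/(H\log T)$, whereas their lower bound permits $T/H$. To our knowledge, it has remained open whether these factors are necessary.

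We settle both questions through one observation. Every algorithm implicitly divides its budget among the dyadic scales of $\Delta$, and the share given to a scale limits its error exponent at that scale (Section III-C). Conversely, every division can be realized for all $\alpha$ at once (Section III-B). It follows that the factor $\log H$ in [3] is necessary, and the further factor $\log(\log(H)/\delta)$ is not. The factor $\log T$ in [4] is necessary in a bound that is uniform over gaps. It disappears if $\Delta$ alone is known, and it can always be replaced by a function of $\Delta$ only. The same principle gives matching bounds for arbitrary reservoirs.

**Related work.** For arbitrary reservoirs, one seeks an arm within $\varepsilon$ of the top $\alpha$-quantile [5]. With $\alpha$ and $\varepsilon$ known, a budget of $O(\varepsilon^{-2}(\alpha^{-1}\log(1/\delta)+\log^2(1/\delta)))$ suffices [6], [7]. Grossman and Moshkovitz [8] obtained the dependence $\log(1/\delta)(\log\log(1/\delta))^2$ for a known target mean. Gong and Sellke [9] proved this dependence optimal as $\delta\to0$ with the other parameters fixed, and found the leading constant. Our bounds do not identify constants, but they hold uniformly in $(\alpha,\varepsilon,\delta)$ and include the cost of not knowing $(\alpha,\varepsilon)$.

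The parameter-free bracketing methods of [10]–[12] carry polylogarithmic overheads without matching lower bounds. Carpentier and Locatelli [13] proved a logarithmic price of adaptation for identifying the unique best of finitely many arms. Their instances have many distinct gaps, whereas ours have only two or three distinct means. Lee and Valiant [14] bound the information gained from adaptively flipped coins when estimating $\alpha$ with a known gap. The recent works [15], [16] on multiple optimal arms concern cumulative regret.

Our algorithms reuse several known devices:

- elimination and knockout tournaments with growing sample sizes [17]–[19];
- a backtracking counter [18], and restarting a random walk on a new coin [20];
- an order statistic with a margin, to locate an unknown extreme value [21, Lemma 1];
- repetition of a constant-confidence search [6], [7], and sequential halving [22].

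The slowly declining rewards in the proof of Theorem 4(c) are an idea of [9]. We prove all the versions that we use.

## II. Preliminary

### A. Infinite-armed bandit model

A *reservoir* is a probability distribution $\nu$ on $[0,1]$. The learner may draw a new arm $a$ at no cost, and its hidden mean $\mu(a)\sim\nu$ is independent of the past. Each pull of a drawn arm returns an independent Bernoulli$(\mu(a))$ reward. Rewards in $[0,1]$ reduce to this case by random rounding. The learner may randomize, and finally returns an arm $\hat a$. It has *budget* $T$ if it never makes more than $T$ pulls. Throughout, $\alpha\in(0,1/2]$ and $\delta\in(0,1/16]$.

We consider three nested classes of reservoirs.

- **Bags** [1], [3]. The class $\mathcal B(\alpha,\Delta)$ consists of the reservoirs with mass $\alpha$ at $\theta+\Delta$ and mass $1-\alpha$ at $\theta$, for some $\theta$.
- **Many optimal arms** [4]. The class $\mathcal G(\alpha,\Delta)$ consists of the reservoirs with mass at least $\alpha$ at some $\mu_*$ and all other mass in $[0,\mu_*-\Delta]$. Here we write $\mathrm{err}(\nu):=\mathbb P_\nu[\mu(\hat a)\ne\mu_*]$.
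- **Arbitrary reservoirs.** Let $q_\alpha:=\max\{x:\nu([x,1])\ge\alpha\}$. An arm is *$(\alpha,\varepsilon)$-good* if its mean exceeds $q_\alpha-\varepsilon$. On $\mathcal G(\alpha,\varepsilon)$, this is the same as being optimal.

An algorithm is *$(\alpha,\varepsilon,\delta)$-correct* if, on every reservoir, it returns an $(\alpha,\varepsilon)$-good arm with probability at least $1-\delta$. An algorithm that stops after a random number $\tau$ of pulls is *$\delta$-correct on bags* if, on every bag, it stops almost surely and returns a heavy coin with probability at least $1-\delta$.

The letters $c,C$ denote positive absolute constants that may change from line to line. Let $\xi$ be the error of an average of $n$ pulls. Hoeffding's lemma gives $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/(8n)}$, and hence
$$
\mathbb P[\pm\xi\ge t]\le e^{-2nt^2},\qquad \mathbb E e^{n\xi^2}\le\sqrt2. \tag{1}
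$$
The second bound follows by averaging over $\lambda\sim N(0,2n)$. The error of a difference of two independent such averages has one-sided tails at most $e^{-nt^2}$.

### B. Impact of an incorrect guess of $\Delta$

The following informal picture motivates the results. Suppose that a learner guesses a gap $\varepsilon$ and screens each new arm with about $\varepsilon^{-2}$ pulls.

(i) $\varepsilon\ll\Delta$: Each screening is conclusive, but only $\varepsilon^2T$ arms are seen. None of them is optimal with probability about $\exp(-\alpha\varepsilon^2T)$.

(ii) $\varepsilon\gg\Delta$: Many optimal arms are seen, but they pass the screening at almost the same rate as the others.

Thus only pulls at depth about $\Delta^{-2}$ appear fully useful. A proof must also handle algorithms that pursue just the arms with unusually good records, or that pool evidence over many arms. Pooling does help on bags, as Lemma 3 shows.

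## III. Main Results

### A. Adaptation model

For $j\ge2$, let $\varepsilon_j:=2^{-j}$. A *weight sequence* is a sequence $w=(w_j)_{j\ge2}$ with
$$
w_j\ge0,\qquad\sum_j w_j\le1. \tag{2}
$$
For any $\Delta\in(0,1]$, the least $j\ge 2$ with $\varepsilon_j\le\Delta$ satisfies $\varepsilon_j\ge\Delta/4$ and $\mathcal G(\alpha,\Delta)\subset\mathcal G(\alpha,\varepsilon_j)$. Restricting to dyadic scales therefore affects only constants. None of our algorithms is given $\alpha$, $\Delta$, $\mu_*$ or $q_\alpha$.

### B. Searching over all scales

**Theorem 1 (Fixed budget).** *For every $T$ and every weight sequence $w$, there is an algorithm with budget $T$ such that, for all $\alpha$ and $j$,*
$$
\mathrm{err}(\nu)\le8\exp(-c\,w_j\alpha\varepsilon_j^2T)\quad\text{for }\nu\in\mathcal G(\alpha,\varepsilon_j), \tag{3}
$$
$$
\mathrm{err}(\nu)\le8\exp(-c\,(w_j+\alpha)\alpha\varepsilon_j^2T)\quad\text{for }\nu\in\mathcal B(\alpha,\Delta),\ \Delta\ge\varepsilon_j. \tag{4}
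$$

*Proof.* See Section III-D.

Without a gap, small losses can accumulate over successive selections, and a second term appears. Define
$$
\Gamma_w(\alpha,j,\delta):=\frac{\log(1/\delta)}{\varepsilon_j^2}\left(\frac1{\alpha w_j}+\Big(\log\log\frac1\delta\Big)^2\right).
$$

**Theorem 2 (Arbitrary reservoirs).** *For every $T$, $\delta$ and weight sequence $w$, there is an algorithm with budget $T$ that is $(\alpha,\varepsilon_j,\delta)$-correct for every pair $(\alpha,j)$ with $T\ge C\,\Gamma_w(\alpha,j,\delta)$.*

**Theorem 3 (Fixed confidence).** *There is an algorithm, with input $\delta$ only, that is $\delta$-correct on bags and satisfies, on every $\nu\in\mathcal B(\alpha,\Delta)$,*
$$
\mathbb E\tau\le C\big(H\log H+\Delta^{-2}\log(1/\delta)\big),\qquad H=1/(\alpha\Delta^2).
$$

These two theorems are proved in Appendices B and C.

**Remark 1 (Choice of weights).** Three choices in Theorem 1 are of particular interest.

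- If $\Delta$ is known, put all the weight on its scale. The error is at most $8e^{-c\alpha\Delta^2T}$ for every $\alpha$, which matches the lower bound of [4].
- Uniform weights on the first $\lceil\log_2T\rceil$ scales recover the exponent $\alpha\Delta^2T/\log T$ of [4].
- The weights $w_j=1/(3j\log^2j)$ need no prior knowledge, and make the error decay exponentially in $T$ on every fixed reservoir with a gap.

### C. Lower bounds

Our main converse shows that every algorithm is subject to (2).

**Theorem 4 (Fixed budget).** *For every algorithm with budget $T$, there is a weight sequence $w$ such that the following hold for all $j\ge2$ and $\alpha\le1/4$.*

*(a) Some $\nu\in\mathcal G(\alpha,\varepsilon_j)$ has $\mathrm{err}(\nu)\ge\frac16\exp(-Cw_j\alpha\varepsilon_j^2T)$.*

*(b) The bag $\nu\in\mathcal B(\alpha,\varepsilon_j)$ with $\theta=1/2$ has $\mathrm{err}(\nu)\ge\frac16\exp(-C(w_j+\alpha)\alpha\varepsilon_j^2T)$.*

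*(c) If the algorithm is $(\alpha,\varepsilon_j,\delta)$-correct, then $T\ge c\,\Gamma_w(\alpha,j,\delta)$.*

Parts (a), (b) and (c) match (3), (4) and Theorem 2, respectively. The proof, in Appendix D, reads off $w$ from a run of the algorithm on fair coins. It assigns each coin a scale using its number of pulls *plus the square of its largest excursion*. The excursion accounts for selection by good records, and Doob's inequality shows that including it costs only a constant factor.

**Corollary 1.** *For every algorithm with budget $T\ge C$, there is a bag with $\alpha\Delta^2T\ge\sqrt T$ on which $\mathrm{err}(\nu)\ge\frac16\exp(-C\alpha\Delta^2T/\log T)$.*

*Proof.* By (2), some $j$ with $2\le j\le\frac18\log_2T$ has $w_j\le C/\log T$. Apply Theorem 4(b) with $\alpha=T^{-1/4}$. ∎

**Theorem 5 (Fixed confidence).** *Let an algorithm be $\delta$-correct on bags. For every $H\ge C$, there is a bag with $1/(\alpha\Delta^2)=H$ and $\theta=1/2$ on which*
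$$
\mathbb E\tau\ge c\big(H\log H+\Delta^{-2}\log(1/\delta)\big).
$$

The proof, in Appendix E, applies even if the algorithm is told $H$ and $\theta$. Thus, in the worst case, not knowing the parameters multiplies the search cost $H$ by order $\log H$. It does not change the order of the verification cost.

### D. Proof of Theorem 1

We use three routines, which are constructed in Appendix A. The first selects among arms that have been assigned different precisions, called seeds.

**Lemma 1 (Knockout).** *Given arms $a_1,\dots,a_m$ with seeds $s_1,\dots,s_m\ge1$, the routine Knockout uses at most $8\sum_is_i$ pulls. Conditionally on the means, its output satisfies*
$$
\mathbb P[\mu(\hat a)\le\mu(a_i)-t]\le6e^{-s_it^2/50}\quad\text{for all }i\text{ and }t>0. \tag{5}
$$
*If $4^R$ new arms enter with a common seed, then for each $0\le r\le R$ it also produces $4^{R-r}$ round-$r$ winners. Their means are i.i.d., and each satisfies (5) against its own group of $4^r$ entrants.*

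Set $\sigma_j:=256\cdot4^j$. Among $3/\alpha$ or more new arms, one has mean at least $q_\alpha$ except with probability at most $e^{-3}$. Since $e^{-3}+6e^{-256/50}<0.1$, inequality (5) with $t=\varepsilon_j$ gives the following.

**Property 1.** *A winner whose entrants include at least $3/\alpha$ new arms with seed $\sigma_j$ is $(\alpha,\varepsilon_j)$-good with probability at least $0.9$.*

**Lemma 2 (Vote).** *Suppose that $2K$ arms have i.i.d. means, each equal to an unknown $\mu_*$ with probability at least $0.9$ and at most $\mu_*-\varepsilon_j$ otherwise. Given $j$, the routine Vote returns an arm of mean $\mu_*$ with probability at least $1-2e^{-K/4}$. On any input it uses at most $64K\cdot4^j$ pulls.*

**Lemma 3 (Walk).** *Given $t\ge 1$, the routine Walk uses $2t$ pulls. On every $\nu\in\mathcal B(\alpha,\Delta)$, it returns a heavy coin with probability at least $1-e^{-\alpha^2\Delta^2t/16}$.*

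**Algorithm.** The theorem is trivial for $T<20$, so assume $T\ge20$. Let $b_j:=w_jT/(40\sigma_j)$. Every routine below uses fresh pulls.

1. For each of the finitely many $j$ with $b_j\ge4$, let $R_j:=\lfloor\log_4b_j\rfloor$. Run Knockout on $4^{R_j}$ new arms with seed $\sigma_j$.
2. For each such $j$ and each $0\le r<R_j$, run Vote on the round-$r$ winners. Call its output $a_{j,r}$, and give it the seed $4^{R_j-r}\sigma_j$.
3. Run Walk with $t=\lfloor T/20\rfloor$, and give its output the seed $t$.
4. Return the result of Knockout on the outputs of steps 2 and 3.

**Budget.** In steps 1, 2 and 4, scale $j$ accounts for at most $(8+\frac16+\frac{32}3)4^{R_j}\sigma_j\le w_jT/2$ pulls. Walk and its seed account for at most $10t\le T/2$. By (2), the total is at most $T$.

**Error.** Fix $\nu\in\mathcal G(\alpha,\varepsilon_j)$. Put $x:=\alpha b_j/48$, which is a constant multiple of $w_j\alpha\varepsilon_j^2T$. We show that $\mathrm{err}(\nu)\le8e^{-x/8}$. This is trivial if $x\le1$, so assume $x>1$, which implies $b_j\ge4$.

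Let $r$ be least with $4^r\ge3/\alpha$. Then $4^r<12/\alpha$, so $m:=4^{R_j-r}>x>1$ and $r<R_j$. By Property 1, each of the $m$ round-$r$ winners is optimal with probability at least $0.9$, independently of the others. By Lemma 2, $a_{j,r}$ is optimal except with probability $2e^{-m/8}$. If it is optimal, (5) shows that step 4 fails with probability at most $6e^{-m\sigma_j\varepsilon_j^2/50}\le6e^{-5m}$. Adding the two probabilities proves (3).

On a bag with $\Delta\ge\varepsilon_j$, Lemma 3 and (5) also give
$$
\mathrm{err}(\nu)\le e^{-\alpha^2\Delta^2t/16}+6e^{-\Delta^2t/50}\le8e^{-c\alpha^2\varepsilon_j^2T}.
$$
The geometric mean of this bound and (3) gives (4). ∎

## IV. Conclusion

We have determined, up to absolute constants, the cost of searching a reservoir without knowing how rare or how good its best arms are. In each of the three classes, the cost is governed by one summability constraint over scales. This closes the gaps left in [3] and [4] for identification. We have not optimized constants, and our bounds are worst-case within each class. It remains open to find the sharp constant in front of $H\log H$, and to characterize adaptation in terms of the whole shape of the reservoir.

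## Appendix A: Proofs of Lemmas 1–3

### Proof of Lemma 1

Arm $a_i$ enters at level $l_i:=\lceil\log_2s_i\rceil$. Let $S:=\sum_i2^{l_i}\le2\sum_is_i$ and $L:=\lceil\log_2S\rceil$. The pool at level $l$ consists of the entrants at that level and the arms promoted from level $l-1$. Let $p_l$ be its size.

At each level $l<L$, split the pool into $\lceil p_l/4\rceil$ groups of at most four, following a bracket fixed in advance. Pull each arm $2^l$ times, and promote the arm with the best average in each group.

Let $e_k$ be the number of entrants at level $k$. Since $\lceil\lceil x\rceil/4\rceil=\lceil x/4\rceil$, induction gives
$$
p_l=\Big\lceil\sum_{k\le l}e_k4^{k-l}\Big\rceil.
$$
In particular $p_L=1$, and we return that arm. The number of pulls is
$$
\sum_{l<L}2^lp_l\le\sum_ke_k2^k\sum_{l\ge k}2^{k-l}+2^L\le4S\le8\sum_is_i.
$$

Now follow the bracket from $a_i$ to the root. Let $Z_l$ be $2^{l/2}$ times the largest absolute estimation error in the level-$l$ group on this path. By (1), $\mathbb Ee^{Z_l^2}\le4\sqrt2<6$. The mean of the promoted arm is within $2\cdot2^{-l/2}Z_l$ of the best mean in its group. Hence
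$$
\mu(a_i)-\mu(\hat a)\le D:=\sum_{l=l_i}^{L-1}2\cdot2^{-l/2}Z_l.
$$
If the sum is empty, there is nothing to prove. Otherwise its coefficients add up to some $W\le2s_i^{-1/2}/(1-2^{-1/2})\le\sqrt{50/s_i}$. Convexity of $x\mapsto e^{x^2}$ gives $\mathbb Ee^{(D/W)^2}\le6$, and Markov's inequality gives (5).

With $4^R$ new arms and a common seed, the round-$r$ winners are the arms left after $r$ levels of play. They are determined in the same way by disjoint sets of arms and pulls, so their means are i.i.d. The preceding bound applies to the truncated path. ∎

### Proof of Lemma 2

Write $\varepsilon=\varepsilon_j$, and call $32/\varepsilon^2$ pulls a batch. By (1), a batch average has absolute error at least $\varepsilon/4$ with probability at most $2e^{-4}<0.04$.

**Threshold.** Take one batch from each of the first $K$ arms. Let $\ell$ be the $\lceil K/2\rceil$-th largest average, and set $h:=\ell-\varepsilon/2$. The averages are independent, and each is within $\varepsilon/4$ of $\mu_*$ with probability at least $0.86$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-2(0.36)^2K}\le e^{-K/4}$. In that case
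$$
\mu_*-3\varepsilon/4\le h\le\mu_*-\varepsilon/4.
$$
Condition on any such $h$.

**Counter.** Start with $z=0$ and take $K$ steps.

- If $z=0$, make the next unused arm of the second half the champion, and set $z=1$.
- Otherwise, take a batch from the champion. Increase $z$ by one if its average exceeds $h$, and decrease $z$ by one if not.

Return the last champion. At most $2K$ batches are used in total.

Let $\tilde z=z$ when the champion is optimal, and $\tilde z=-z$ otherwise. Each step changes $\tilde z$ by $\pm1$. Given the past, including the means of all champions so far, the change is $+1$ with probability at least $0.9$. At zero this is the assumption on the arms, and elsewhere it follows from the position of $h$. Thus the final $\tilde z$ is nonpositive with probability at most $e^{-2(0.4)^2K}\le e^{-K/4}$. When it is positive, the champion is optimal. ∎

### Proof of Lemma 3

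Start with $z=0$ and repeat the following $t$ times. If $z=0$, draw a new champion. Pull the champion once and a newly drawn coin once, obtaining $X$ and $X'$. Set $z\leftarrow\max\{0,z+X-X'\}$. At the end, return the last champion.

Let $\bar\mu=\theta+\alpha\Delta$. For a champion of mean $\mu$, the difference $X-X'$ equals $1$ with probability $u=\mu(1-\bar\mu)$ and $-1$ with probability $v=(1-\mu)\bar\mu$. Use the subscript $1$ for a heavy champion and $0$ for a light one. Then
$$
u_1-v_1=(1-\alpha)\Delta\ge\Delta/2,\qquad v_0-u_0=\alpha\Delta,\qquad u_0\le u_1,\qquad v_1\le1/2.
$$

Let $\lambda=\Delta/4$ and $\lambda'=\alpha\Delta/8$. Define $V=(1-\lambda)^z$ for a heavy champion and $V=(1+\lambda')^z$ for a light one, with $V=1$ initially. In one step, $V$ is multiplied in conditional expectation by the following factors.

- For $z\ge1$ and a heavy champion: $1-\lambda(u_1-v_1)+v_1\lambda^2/(1-\lambda)\le1-\Delta^2/16$.
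- For $z\ge1$ and a light champion: $1-\lambda'(v_0-u_0)+v_0\lambda'^2/(1+\lambda')\le1-7\alpha^2\Delta^2/64$.
- For $z=0$: $1-\alpha u_1\lambda+(1-\alpha)u_0\lambda'\le1-\alpha u_1\lambda/2\le1-\alpha\Delta^2/16$.

Hence $\mathbb EV\le e^{-\alpha^2\Delta^2t/16}$ at the end. A light champion has $V\ge1$, so Markov's inequality completes the proof. ∎

## Appendix B: Proof of Theorem 2

Let $K=2^m$ be the least power of two that is at least $32\log(2/\delta)$. If $T<2mK$, return any arm. Otherwise run two stages, each using at most $T/2$ pulls.

1. Run $K$ independent copies of Knockout. In each copy, for every $j$, enter $\lfloor w_jT/(16K\sigma_{j+1})\rfloor$ new arms with seed $\sigma_{j+1}$. A copy without entrants returns a new arm.
2. Apply sequential halving to the $K$ winners. In round $k=0,\dots,m-1$, pull each of the $K_k:=K2^{-k}$ remaining arms $n_k:=\lfloor T/(2mK_k)\rfloor$ times. Keep the half with the best averages in that round.

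Note that $n_kK_k\ge T/(4m)$. For a large enough $C$, the condition $T\ge C\Gamma_w(\alpha,j,\delta)$ implies
$$
\frac{w_jT}{16K\sigma_{j+1}}\ge\frac4\alpha,\qquad T\ge\frac{256m^2K}{\varepsilon_j^2}. \tag{6}
$$

Let $Q_k$ be the $\lceil3K_k/4\rceil$-th largest true mean among the $K_k$ remaining arms, so that $Q_m=\mu(\hat a)$. By (6) and Property 1, each winner of the first stage is $(\alpha,\varepsilon_j/2)$-good with probability at least $0.9$. Hence $Q_0>q_\alpha-\varepsilon_j/2$, except with probability $e^{-2(0.15)^2K}\le\delta/2$.

We bound the decrease of $Q_k$ over all rounds at once. Let $\xi_{k,a}$ be the estimation error of arm $a$ in round $k$, and let $\chi_k:=n_k\sum_a\xi_{k,a}^2$.

Suppose that $d:=Q_k-Q_{k+1}>0$. At least $K_k/4$ discarded arms have mean at least $Q_k$, and at least $K_k/8$ kept arms have mean at most $Q_{k+1}$. Form $\lceil K_k/8\rceil$ disjoint pairs with one arm of each kind. In each pair the two errors differ by at least $d$, so their squares sum to at least $d^2/2$. Therefore $\chi_k\ge n_kK_kd^2/16$, which gives $d\le8\sqrt{m\chi_k/T}$.

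By Cauchy–Schwarz,
$$
Q_0-Q_m\le8m\sqrt{\chi/T},\qquad\chi:=\sum_k\chi_k.
$$
The sum $\chi$ involves fewer than $2K$ errors. Applying (1) conditionally, round by round, gives $\mathbb Ee^\chi\le2^K$. Thus $\mathbb P[\chi\ge K]\le(2/e)^K\le\delta/2$. When $\chi<K$, (6) gives $Q_0-Q_m\le\varepsilon_j/2$. So $\mu(\hat a)>q_\alpha-\varepsilon_j$ with probability at least $1-\delta$. ∎

## Appendix C: Proof of Theorem 3

In round $k=1,2,\dots$, run the algorithm of Theorem 1 afresh, with budget $2^k$ and weights $w_j=1/k$ for $2\le j\le k+1$. Call its output the candidate. Draw three new coins, and pull them and the candidate $2^k$ times each. Stop and return the candidate if its average exceeds that of one of the three coins by more than
$$
r_k:=\sqrt{2^{-k}\log(6k^2/\delta)}.
$$

**Correctness.** No coin has a smaller mean than a light candidate. So round $k$ returns a light coin with probability at most $3e^{-2^kr_k^2}=\delta/(2k^2)$. These probabilities sum to less than $\delta$.

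**Number of pulls.** Let $k_0$ be least with $2^{k_0}\ge C_1(H\log H+\Delta^{-2}\log(1/\delta))$. Since $H\ge2$, taking $C_1$ large makes $2^k/(kH)$ exceed any prescribed constant for all $k\ge k_0$. For such $k$, the following hold.

- The scale of $\Delta$ has weight $1/k$. By (3), the candidate is light with probability at most $1/16$.
- The three new coins are all heavy with probability at most $1/8$.
- We have $r_k\le\Delta/2$. A heavy candidate fails its comparison with a given light coin with probability at most $e^{-2^k\Delta^2/4}\le1/16$.

Thus each round $k\ge k_0$, if reached, stops with probability at least $3/4$. Round $k$ uses at most $5\cdot2^k$ pulls, so
$$
\mathbb E\tau\le5\sum_{k\le k_0}2^k+5\sum_{k>k_0}2^k4^{k_0-k}\le15\cdot2^{k_0}.\qquad∎
$$

## Appendix D: Proof of Theorem 4

An arm that has not been pulled is independent of the history. We may therefore assume that the algorithm draws $T+1$ arms at the outset. We include its internal randomness in the initial $\sigma$-field.

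### The weights

Let $\mathbb P_0$ be the law of the run when every arm has mean $1/2$. After $t$ pulls in total, let $N_i(t)$ be the number of pulls of arm $i$, and let $S_i(t)$ be its number of ones minus its number of zeros. Define
$$
Y_i(t):=N_i(t)+\max_{u\le t}S_i(u)^2,\qquad Y_i:=Y_i(T).
$$
Under $\mathbb P_0$, $S_i$ is a martingale with $\mathbb E_0S_i(T)^2=\mathbb E_0N_i(T)$. Doob's $L^2$ inequality gives
$$
\sum_i\mathbb E_0Y_i\le5T. \tag{7}
$$
Set
$$
w_j:=\frac1{15\,\varepsilon_j^2T}\sum_i\mathbb E_0\big[\min\{1,\varepsilon_j^2Y_i\}^2\big]. \tag{8}
$$
For every $y\ge0$,
$$
\sum_j\varepsilon_j^{-2}\min\{1,\varepsilon_j^2y\}^2=\sum_{4^j\le y}4^j+\sum_{4^j>y}y^24^{-j}\le3y.
$$
Together with (7), this shows that $w$ is a weight sequence. It does not depend on $\alpha$ or $\delta$.

### Parts (a) and (b)

Fix $\varepsilon=\varepsilon_j\le1/4$. Relative to a fair coin, the likelihood ratios of the record of arm $i$ under the means $1/2\pm\varepsilon$ are
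$$
L_i^\pm(t)=\exp\big(\pm\beta S_i(t)-\gamma N_i(t)\big),
$$
where $\beta=\operatorname{artanh}(2\varepsilon)\le3\varepsilon$ and $\gamma=-\frac12\log(1-4\varepsilon^2)\le3\varepsilon^2$. We treat two reservoirs together.

- For (a), put mass $\alpha$ at each of $1/2\pm\varepsilon$ and the rest at $1/2$. Let $\rho=2\alpha$ and $Z_i=(L_i^++L_i^-)/2$.
- For (b), take the bag with $\theta=1/2$. Let $\rho=\alpha$ and $Z_i=L_i^+$.

In both cases $\rho\le1/2$, and $Z_i$ is a $\mathbb P_0$-martingale with mean one. Write $\Lambda_i:=1-\rho+\rho Z_i(T)$.

**Change of measure.** Returning an arm of mean $1/2$ is an error. Integrating out the independent means gives
$$
\mathrm{err}(\nu)\ge(1-\rho)\,\mathbb E_0\prod_{i\ne\hat a}\Lambda_i.
$$
Let $f(x):=x-1-\log x\ge0$ and $D:=\sum_i\mathbb E_0f(\Lambda_i)$. Since $\mathbb E_0\Lambda_i=1$, we have $\sum_i\mathbb E_0\log\Lambda_i=-D$. The inequality $2\log x\le x$ gives $\log x\le1+f(x)$, so $\mathbb E_0\log\Lambda_{\hat a}\le1+D$. By Jensen's inequality,
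$$
\mathrm{err}(\nu)\ge\tfrac12e^{-1-2D}\ge\tfrac16e^{-2D}. \tag{9}
$$
To bound $D$, we split on the events $A_i:=\{\varepsilon^2Y_i>1\}$.

**Arms that reach scale $\varepsilon$.** Let $\eta$ be the first $t$ with $\varepsilon^2Y_i(t)>1$, so that $A_i=\{\eta\le T\}$. Before time $\eta$ we have $|S_i|\le1/\varepsilon$, and hence $L_i^\pm\le e^3$. One pull multiplies $L_i^\pm$ by at most $3/2$. Optional stopping therefore gives
$$
\mathbb E_0[Z_i(T)\mathbf 1_{A_i}]=\mathbb E_0[Z_i(\eta)\mathbf 1_{A_i}]\le\tfrac32e^3\,\mathbb P_0[A_i].
$$
Moreover, $f(\Lambda_i)\le\rho Z_i(T)-\rho-\log(1-\rho)\le\rho(Z_i(T)+1)$. By (8),
$$
\sum_i\mathbb E_0[f(\Lambda_i)\mathbf 1_{A_i}]\le C\alpha\sum_i\mathbb P_0[A_i]\le Cw_j\alpha\varepsilon^2T. \tag{10}
$$

**Arms that do not.** On $A_i^c$, put $y:=\varepsilon^2Y_i\le1$. At time $T$ we have $|\beta S_i|\le3\sqrt y$ and $\gamma N_i\le3y$. In case (a), $Z_i=e^{-\gamma N_i}\cosh(\beta S_i)$, so $|Z_i(T)-1|\le Cy$. In case (b), $|Z_i(T)-1|\le C\sqrt y$.

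Since $f(x)\le(x-1)^2/x$ and $\Lambda_i\ge1/2$, we have $f(\Lambda_i)\le2\rho^2(Z_i(T)-1)^2$. Using (8) in case (a) and (7) in case (b),
$$
\sum_i\mathbb E_0[f(\Lambda_i)\mathbf 1_{A_i^c}]\le
\begin{cases}Cw_j\alpha^2\varepsilon^2T&\text{in case (a)},\\ C\alpha^2\varepsilon^2T&\text{in case (b)}.\end{cases} \tag{11}
$$
Substituting (10) and (11) into (9) proves (a) and (b).

### Part (c)

We need a non-asymptotic form of the lower bound of [9].

**Lemma 4.** *Let $\varepsilon=\varepsilon_j$, and let $m\ge1$ be an integer with $2^mm^3\le\varepsilon^2T$. There is a reservoir with $q_\alpha=1/2$ for all $\alpha\le1/2$ on which every algorithm with budget $T$ satisfies*
$$
\mathbb P[\mu(\hat a)=1/2-\varepsilon]\ge\exp(-165\,\varepsilon^2T/m^2).
$$

*Proof.* Let $d=\varepsilon/m$ and $\theta_k=1/2-kd$ for $0\le k\le m$. The reservoir has mass $\pi_0=1/2$ at $\theta_0$ and mass $\pi_k=1/(2m)$ at each other $\theta_k$.

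Let $n_0:=m/d^2$, which is an integer. By assumption, $2^mn_0\le T$. Divide the successive pulls of each arm into blocks. Block $l\in\{0,\dots,m-1\}$ has length $n_l:=2^ln_0$, and block $m$ contains all later pulls.

Define an auxiliary law $\tilde{\mathbb P}$ as follows. Each arm has an independent label $I\sim\pi$, and its pulls in block $l$ have mean $\theta_{\max\{I,l\}}$.

Consider the final record of one arm. Let $N$ be its length and $\kappa$ the block of its last pull, with $\kappa=0$ if $N=0$. Let $p_k$ be its likelihood under the constant mean $\theta_k$, and $\tilde p_k$ its likelihood under $\tilde{\mathbb P}$ with label $k$. Put $p=\sum_k\pi_kp_k$ and $\tilde p=\sum_k\pi_k\tilde p_k$. Let $U_l$ be the sum of its observed rewards in block $l$, each centered at $\theta_{\max\{I,l\}}$, and let $V:=\sum_{l<m}U_l^2/n_l$.

We claim that for every $k$ and every integer $h$ with $\kappa\le h\le m$,
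$$
\log\frac{\tilde p_k}{p_{\max\{k,h\}}}\le54\,d^22^hn_0+3V. \tag{12}
$$

If $k\ge h$, the two likelihoods coincide. Suppose that $k<h$, so that only blocks $l<h$ contribute. By $\log u\le u-1$, a reward $x$ in block $l$ contributes at most
$$
\frac{\theta_{\max\{k,l\}}-\theta_h}{\theta_h(1-\theta_h)}\,(x-\theta_h).
$$
The coefficient is constant within the block. It lies in $[0,6(h-l)d]$ because $\theta_h\in[1/4,1/2]$. The sum of $x-\theta_h$ over the observed part of the block is at most $|U_l|+n_l(h-l)d$. Hence the left side of (12) is at most
$$
\sum_{l<h}6(h-l)d\,\big(|U_l|+n_l(h-l)d\big)\le\sum_{l<h}\Big(9(h-l)^2d^2n_l+\frac{3U_l^2}{n_l}\Big).
$$
The identity $\sum_{i\ge1}i^22^{-i}=6$ now gives (12).

We apply (12) in two ways, using $\pi_k\ge1/(2m)$ and $\log(2m)\le m=d^2n_0$. If $\kappa\ge1$, then $N\ge2^{\kappa-1}n_0$, and the choice $h=\kappa$ gives
$$
\log(\tilde p/p)\le109\,d^2N+3V. \tag{13}
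$$
This also holds if $\kappa=0$, since then $\tilde p=p$. For any $\kappa$, the choice $h=m$ gives
$$
\log\big(\tilde p/(\pi_mp_m)\big)\le55\,d^2T+3V. \tag{14}
$$

With superscripts indicating arms,
$$
\mathbb P[\mu(\hat a)=\theta_m]=\tilde{\mathbb E}\bigg[\frac{\pi_mp_m^{(\hat a)}}{\tilde p^{(\hat a)}}\prod_{i\ne\hat a}\frac{p^{(i)}}{\tilde p^{(i)}}\bigg].
$$
By (13), (14) and Jensen's inequality, this is at least $\exp(-164d^2T-3\sum_i\tilde{\mathbb E}V^{(i)})$. Given the labels, each $U_l^{(i)}$ is the final value of a martingale whose conditional variance grows by at most $1/4$ per pull in its block. Hence $\sum_i\tilde{\mathbb E}V^{(i)}\le T/(4n_0)\le d^2T/4$, and the lemma follows. ∎

Now suppose that the algorithm is $(\alpha,\varepsilon_j,\delta)$-correct, and write $E:=\log(1/\delta)$. Part (a) and $\delta\le1/16$ give
$$
T\ge cE/(w_j\alpha\varepsilon_j^2). \tag{15}
$$
If $E\le330$, then $(\log E)^2$ is bounded and (15) already proves (c).

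Otherwise, let $m\ge1$ be largest with $165\cdot2^mm<E$, so that $m\ge c\log E$. The algorithm also has budget $T':=\max\{T,2^mm^3/\varepsilon_j^2\}$. In Lemma 4, an arm of mean $1/2-\varepsilon_j$ is not $(\alpha,\varepsilon_j)$-good. Applying the lemma with $T'$ therefore gives
$$
E\le\max\{165\,\varepsilon_j^2T/m^2,\ 165\cdot2^mm\}.
$$
The second entry is less than $E$, so $T\ge cE(\log E)^2/\varepsilon_j^2$. Averaging this with (15) proves (c). ∎

## Appendix E: Proof of Theorem 5

Let $J:=\lfloor\log_4(H/4)\rfloor$. For $2\le j\le J$, let $\nu_j$ be the bag with $\theta=1/2$, $\Delta=\varepsilon_j$ and $\alpha_j=4^j/H\le1/4$. Each has $1/(\alpha_j\Delta^2)=H$, and $\sum_j\alpha_j\le1/3$. We may assume that $\mathbb E\tau$ is finite on all of them.

**Search cost.** Truncate the algorithm after $T:=\lceil16\max_j\mathbb E_{\nu_j}\tau\rceil$ pulls, returning any arm if it has not stopped. By Markov's inequality, the truncated algorithm errs on each $\nu_j$ with probability at most $\delta+1/16\le1/8$. Theorem 4(b) then gives
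$$
(w_j+\alpha_j)T\ge cH\qquad(2\le j\le J).
$$
Summing over $j$ yields $\frac43T\ge c(J-1)H$. Thus some $\nu_j$ has $\mathbb E\tau\ge cH\log H$.

**Verification cost.** Fix that bag. Let $L$ be the likelihood ratio, heavy to light, of the record of $\hat a$. Given the history at time $\tau$, the returned coin is light with probability $(1-\alpha)/(1-\alpha+\alpha L)\ge1/(1+L)$. By Jensen's inequality,
$$
\log(1/\delta)\le\mathbb E\log(1+L)\le\log2+\mathbb E(\log L)_+.
$$
Let $U_i$ be the sum of the rewards of coin $i$, each centered at its true mean. A reward $x$ adds at most $4\Delta(x-1/2)$ to $\log L$, so
$$
\log L\le4\Delta|U_{\hat a}|+4\Delta^2\tau.
$$
Optional stopping and Fatou's lemma give $\mathbb E\sum_iU_i^2\le\mathbb E\tau/4$, and hence $\mathbb E|U_{\hat a}|\le\frac12\sqrt{\mathbb E\tau}$. With $y:=\Delta^2\mathbb E\tau$, we obtain
$$
\log\frac1{2\delta}\le2\sqrt y+4y\le1+5y.
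$$
Since $\delta\le1/16$, it follows that $\mathbb E\tau\ge\log(1/\delta)/(15\Delta^2)$. Averaging the two lower bounds completes the proof. ∎
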